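# A Cube-Root Law, up to Logarithms, for Adversarial Failures in Memories of Bounded Fan-In

Claude

*Autonomous unpublished manuscript*

**Abstract.** Memories in which each register is refreshed by a gate reading at most $K$ registers are studied under the adversarial failure model. A memory fails if its contents leave the decoding class of the stored codeword or if more than half of its registers are wrong. For all sufficiently large $K$, it is proved that no memory with at least $K^3$ registers and $K$ codewords tolerates a fraction $1/4-K^{-1/3}/40$ of failures per cycle, whatever its code, gates and wiring. It is also proved that a fraction $1/4-O(K^{-1/3}\log^{5/3}K)$ is tolerated by arbitrarily large memories whose redundancy depends only on $K$. The construction is probabilistic and uses high-dimensional expanders. If the redundancy is unrestricted, the logarithmic factor can be removed.

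## I. Introduction

A memory whose registers fail must be refreshed, and the circuit that refreshes it may fail too. In the known architectures, the new value of a register is computed from a bounded number of registers. This number, which we call the fan-in, keeps the cost per stored bit bounded. It also limits what each gate can learn about the stored word. In this paper we determine how many worst-case failures a given fan-in can withstand.

The study of faulty gates began with von Neumann [1]. Taylor [2] and Kuznetsov [3] obtained memories of bounded redundancy for independent failures, and Varshney [4] gave a converse bound on the redundancy. Chilappagari and Vasic [5] allowed an adversary to choose the failures. They showed that one round of bit flipping per cycle on an expander code tolerates a constant fraction of failures, and they asked for upper bounds on the failure rates of the components. The fraction they guarantee is $O(1/\rho)$, where $\rho$ is the check degree. Constant fractions of adversarial failures have also been treated for classical and quantum computation [6], [7].

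The Plotkin bound rules out any fraction above $1/4$ as the number of stored bits grows. Codes with reliable linear-time decoders approach this limit [8], but that result does not address fan-in. The role of fan-in is understood when failures occur at random locations. There the noise threshold of $K$-input gates is $1/2-\Theta(K^{-1/2})$ [9], and a similar law, up to a logarithm, holds for cellular automata that remember one bit [10].

Our main result is that the exponent for adversarial failures is $1/3$. Let $\alpha^*(K)$ be the supremum of the fractions tolerated by families of memories with fan-in $K$, bounded redundancy and an unbounded number of stored bits. Here a memory with more than half of its registers wrong is counted as having failed. For an absolute constant $C$ and all sufficiently large $K$, we prove
$$\frac{1}{40}K^{-1/3}\;\le\;\frac14-\alpha^*(K)\;\le\;C\,K^{-1/3}(\ln K)^{5/3}.\tag{1}$$
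Informally, at distance $\eta$ from the Plotkin limit a gate needs about $\eta^{-2}$ inputs to decide between two codewords. A further factor $\eta^{-1}$ is needed because the adversary knows the wiring.

The closest antecedent we know of the left inequality is the extractor bound of Radhakrishnan and Ta-Shma [11], which exhibits this trade-off for samplers that average their inputs. Our proof applies to arbitrary gates and codes. The construction for the right inequality uses several known ideas:

- Tanner codes [12] and expander-based redistribution of errors [13];
- direct product encodings [14] on high-dimensional expanders, as in [15], [16];
- the trusted-subset decoder of Impagliazzo, Jaiswal, Kabanets and Wigderson [17];
- multilevel Monte Carlo estimation [18].

The new step in the construction is to combine them into a correcting gate with only $\eta^{-3}\operatorname{polylog}(1/\eta)$ inputs.

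Section II gives the definitions and describes the memory, and Section III analyzes it. Section IV proves the bound that holds for all memories. Section V treats majority logic memories and independent failures, and Section VI lists open questions.

## II. The System Description

We first fix the model. We then describe the codes and the update rule, and count the components.

### A. Definitions

Bits are written as $\pm1$, so that XOR is multiplication. Hamming distance is denoted by $\operatorname{dist}$. For $y,y'\in\mathbb R^n$ we put $\langle y,y'\rangle=\frac1n\sum_i y_iy_i'$.

A *memory of fan-in $K$* with $n$ registers consists of a code $\mathcal C\subseteq\{\pm1\}^n$, pairwise disjoint *decoding classes* $\mathcal D_c$ for $c\in\mathcal C$, and an update map $F:\{\pm1\}^n\to\{\pm1\}^n$. Each coordinate $F_g$, called a *gate*, depends on at most $K$ registers. Every word in $\mathcal D_c$ must be within distance $n/2$ of $c$. The classes are otherwise arbitrary. The architecture of [5], with variable degree $\gamma$, has fan-in at most $\gamma(\rho-1)+1$.

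**Definition 1.** A memory *tolerates* a fraction $\alpha$ if, for every $c\in\mathcal C$ and all sequences satisfying
$$y_0=c,\qquad \operatorname{dist}(z_l,y_l)\le\alpha n,\qquad y_{l+1}=F(z_l),$$
we have $z_l\in\mathcal D_c$ for all $l\ge0$.

A failed gate or register changes one bit. Such a memory therefore withstands a fraction $\alpha_m$ of register failures and a fraction $\alpha_K$ of gate failures in each cycle whenever $\alpha_m+\alpha_K\le\alpha$.

Each gate can be assembled from at most $G_K$ two-input gates, where $G_K$ depends only on $K$. If a fraction $\alpha_2$ of these fail, the sufficient condition becomes $\alpha_m+G_K\alpha_2\le\alpha$. As in [2], [5], the *redundancy* is the number of registers and two-input gates divided by $k=\log_2|\mathcal C|$.

We use Hoeffding's inequality for sampling both with and without replacement [19].

### B. The Codes

Put $\delta=1/100$ and $\epsilon=\delta^2/48$. Fix integers $J$ and then $\kappa$ such that
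$$(7/8)^J\le\epsilon^2/3,\qquad 64J/(\kappa+1)\le\epsilon^2/3 .$$
These are absolute constants. The free parameter is $\eta>0$, which is assumed to be below a sufficiently small absolute constant. Put
$$t=\left\lceil\frac{\ln(4/\eta)}{2\epsilon^2}\right\rceil,\quad d=\left\lceil\frac{2t}{\epsilon\eta^2}\right\rceil,\quad \phi=\frac{\eta}{3t},\quad a=\left\lceil\frac4{\delta^2\phi}\right\rceil,\quad b=\left\lceil\frac{4\ln(e/\phi)}{\delta^2}\right\rceil .$$

The *outer code* has $m=Nb$ positions, arranged in $N$ rows and $b$ columns, where $a$ divides $N$. Each column is partitioned into *groups* of size $a$.

**Lemma 1.** The partitions can be chosen so that, for every collection of at most a $\delta/2$ fraction of the groups, fewer than $\phi N$ rows have more than $\delta b$ entries in that collection.

*Proof.* Partition each column uniformly and independently into numbered groups. Fix a collection of group numbers and a set of $h=\lceil\phi N\rceil$ rows. The number of entries of these rows in the collection is a sum of independent hypergeometric variables, with total mean at most $\delta hb/2$. It exceeds $\delta hb$ with probability at most $e^{-\delta^2hb/2}$. The number of choices of collection and rows is at most
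$$2^{Nb/a}(e/\phi)^h\le 2^{\delta^2hb/4}e^{\delta^2hb/4}<e^{\delta^2hb/2}.$$
A union bound completes the proof. ∎

By the Gilbert–Varshamov bound, there are linear codes of lengths $a$ and $b$ with rate at least $3/4$ and relative distance greater than $2\delta$. We require every group and every row to belong to the code of its length. This imposes at most $m/2$ parity checks.

We add $\lfloor m/10\rfloor$ further checks so that the minimum distance exceeds $\delta m$. For large $m$, random checks achieve this, since there are at most $2^{0.09m}$ words of weight at most $\delta m$. The outer code thus has dimension $k\ge2m/5$.

The outer codeword is encoded once more, using the following known result.

**Lemma 2** ([20]–[22])**.** For all $t<d$ there are a constant $\Delta$ and arbitrarily large $d$-uniform hypergraphs, with vertex degrees between $1$ and $\Delta$, having the following property. If $U$ is a uniform hyperedge and $S$ is a uniform $t$-subset of $U$, then every real function $f$ satisfies
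$$\operatorname{Var}\big(\mathbb E[f(S)\mid U]\big)\le \frac{2t}{d}\operatorname{Var} f(S).$$

*Proof.* Take the top faces of the bounded-degree one-sided $\lambda$-local spectral expanders of [21]. By [22], the averaging operator from $j$-sets to $(j+1)$-sets has squared norm at most $j/(j+1)+O_d(\lambda)$ on functions of mean zero. Multiply these bounds for $t\le j<d$ and take $\lambda$ small. ∎

Fix such a hypergraph with $P$ hyperedges, which we call *faces*. Let $m$ be the largest multiple of $ab$ with $dP/m\ge2\Delta$. Order the vertices arbitrarily. Give a vertex the *label* $\lceil mW/(dP)\rceil$, where $W$ is the sum of the degrees up to and including that vertex. Each label then receives total degree within $\Delta$ of $dP/m$. Hence a uniform vertex $v$ of a uniform face satisfies
$$\frac1{2m}\le\Pr(v\text{ has label }i)\le\frac3{2m}\qquad(1\le i\le m).\tag{2}$$

Identify labels with outer positions. For an outer codeword $x$, write $x_v$ for the bit at the label of $v$, and put $x_S=(x_v)_{v\in S}$.

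There is one register for each triple $(U,S,r)$, where $U$ is a face, $S\subset U$ has size $t$, and $r\subseteq S$. It stores $\chi_r(x_S)$, where $\chi_r(s)=\prod_{v\in r}s_v$. Thus the Hadamard encoding of $x_S$ is stored once for each face containing $S$. This injective linear encoding defines $\mathcal C$.

### C. The Proposed Memory Architecture

Let $z$ be the contents of the registers. For $s\in\{\pm1\}^S$, let $u_S(s)$ be the mean of $z_{(U,S,r)}\chi_r(s)$ over all $r\subseteq S$ and all faces $U\supset S$. A *level-$l$ estimate* of $u_S$ is the same mean over $5t\cdot4^l$ of these registers, drawn independently and uniformly. One sample serves for all $s$.

Put $\Lambda=\lceil\log_2(8/\eta)\rceil$, $\Gamma=64\cdot2^\kappa/\epsilon$ and $N_l=\lceil\Gamma(\Lambda+1)4^{-l}\eta^{-2}\rceil$. The first algorithm estimates one outer bit.

**Algorithm E** (input: a face $U$ and a vertex $v_0\in U$)

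1. Choose a uniform $\kappa$-set $A\subset U$. For each $v\in U\setminus A$, choose $J$ independent uniform $t$-sets $S$ with $A\cup\{v\}\subseteq S\subset U$. For each of them, take a level-5 estimate and list the 64 strings with the largest estimates, breaking ties in a fixed order.
2. For each $\sigma\in\{\pm1\}^A$, define a *candidate* $y^\sigma\in\{\pm1\}^U$ equal to $\sigma$ on $A$. For $v\notin A$, take the first string in the lists of $v$ that equals $\sigma$ on $A$, and let $y^\sigma_v$ be its entry at $v$. If there is none, put $y^\sigma_v=1$.
3. For a $t$-set $S\subset U$, let $w^{(l)}_S(y)$ be the maximum of a fresh level-$l$ estimate of $u_S(s)$ over all $s$ with $\operatorname{dist}(s,y_S)\le2\epsilon t$. Put $w^{(-1)}_S=0$. For each $l=0,\dots,\Lambda$, average $w_S^{(l)}(y)-w_S^{(l-1)}(y)$ over $N_l$ fresh uniform $t$-sets $S\subset U$. The *score* of $y$ is the sum of these averages. All candidates use the same samples.
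4. Output the entry at $v_0$ of a candidate with the largest score.

To estimate an outer position $i$, we run Algorithm E on a pair $(U,v_0)$ chosen uniformly among those in which $v_0$ has label $i$.

**Algorithm U** (update of register $(U,S,r)$)

1. For each $v\in S$, consider the outer row containing the label of $v$ and the $b$ groups that meet this row.
2. Estimate all positions of these groups by independent runs of Algorithm E. Decode each group to a nearest codeword.
3. Decode each resulting row to a nearest codeword. This gives estimates $\hat x_v$ for $v\in S$. Output $\chi_r(\hat x_S)$.

*Remark.* Which registers are read depends only on the random choices, and never on $z$. These choices are made once, when the memory is designed, and independently for each register. Each update is then a fixed gate.

### D. Fan-In and Redundancy

Algorithm E needs the candidates only at $v_0$ and on the sets drawn in step 3. Evaluating all candidates at one vertex takes $O(t)$ reads. The total number of reads is therefore
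$$q=O\Big(\sum_{l=0}^\Lambda N_l\,(t4^l+t^2)\Big)=O\big(\eta^{-2}\ln^3(1/\eta)\big).$$
The fan-in of Algorithm U is at most
$$t\,b\,a\,q=O\big(\eta^{-3}\ln^5(1/\eta)\big).\tag{3}$$

We have $n=P\binom dt2^t$, and $m\ge dP/(3\Delta)$ for large $P$. If $K$ bounds the fan-in, the redundancy satisfies
$$R\le(1+G_K)\frac nk\le 8\Delta(1+G_K)\binom dt2^t.\tag{4}$$
This bound is independent of the size of the memory.

## III. Analysis of the Memory System

We first show that Algorithm E recovers most outer bits. We then show that one choice of the wiring works for every error pattern.

**Lemma 3.** Suppose that $z$ is within distance $(1/4-\eta)n$ of the encoding of $x$. Let $p_i$ be the probability that the estimate of outer position $i$ is wrong. Then $\frac1m\sum_ip_i\le12\epsilon$.

*Proof.* By (2), it suffices to show that Algorithm E errs with probability at most $6\epsilon$ on a uniform pair $(U,v_0)$.

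The numbers $u_S(s)$ are the Fourier coefficients of a function with values in $[-1,1]$. Two distinct Hadamard codewords agree in exactly half of their positions. Hence
$$\sum_su_S(s)^2\le1,\qquad u_S(s)+u_S(s')\le1\quad(s\ne s').\tag{5}$$
For an estimate $\tilde u_S$ based on $h$ reads, Hoeffding's inequality gives $\Pr(\|\tilde u_S-u_S\|_\infty^2>\omega)\le2^{t+1}e^{-h\omega/2}$. Integrating the minimum of this bound and $1$ gives a mean square of at most $2((t+1)\ln2+1)/h\le5t/h$. So a level-$l$ estimate satisfies
$$\mathbb E\|\tilde u_S-u_S\|_\infty^2\le4^{-l}.\tag{6}$$

Write $u^*_S=u_S(x_S)$. Its overall mean is at least $1/2+2\eta$. By Lemma 2 and Chebyshev's inequality, all but a fraction $2t/(d\eta^2)\le\epsilon$ of the faces satisfy
$$\bar u:=\mathbb E_{S\subset U}\,u_S^*\ge1/2+\eta .$$
Fix such a face $U$.

*One candidate is close to $x_U$.* Take $\sigma=x_A$. Let $v$ be uniform in $U\setminus A$, and put $B=A\cup\{v\}$. Since $\bar u\ge1/2$, at least a third of the $t$-sets in $U$ have $u_S^*\ge1/4$. Put
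$$\beta(B)=\Pr(u_S^*\ge1/4\mid B\subseteq S).$$
The inclusion walk between $j$-subsets and $t$-subsets of a $d$-set has squared second singular value $j(d-t)/(t(d-j))\le j/t$. Thus $\operatorname{Var}\beta(B)\le(\kappa+1)/(4t)$, and
$$\Pr(\beta(B)<1/6)\le9(\kappa+1)/t .$$

By (6), a level-5 estimate is uniformly accurate to $1/16$ with probability at least $3/4$. Suppose this happens and $u_S^*\ge1/4$. Every string whose estimate is at least that of $x_S$ then has $u_S(s)\ge1/8$. By (5) there are at most 64 such strings, so $x_S$ is listed. When $\beta(B)\ge1/6$, all $J$ lists therefore miss the true string with probability at most $(7/8)^J$.

If some list contains the true string, $y_v^\sigma$ can be wrong only if some listed string agrees with $x$ on $A$ and disagrees at $v$. Condition on one of the sets $S$ and its list. The pair $(A,v)$ is then uniform within $S$. For a fixed string and a fixed $B$, at most one of the $\kappa+1$ choices of $v\in B$ has this property. Altogether, for small $\eta$,
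$$\Pr(y^{x_A}_v\ne x_v)\le\frac{9(\kappa+1)}t+(7/8)^J+\frac{64J}{\kappa+1}\le\epsilon^2 .$$
By Markov's inequality, $\operatorname{dist}(y^{x_A},x_U)\le\epsilon d$ with probability at least $1-\epsilon$.

*Exact scores separate near candidates from far ones.* Condition on all the candidates, and define
$$w_S(y)=\max\{u_S(s):\operatorname{dist}(s,y_S)\le2\epsilon t\},\qquad w(y)=\mathbb E_{S\subset U}\,w_S(y).$$
If $\operatorname{dist}(y,x_U)\le\epsilon d$, then $x_S$ takes part in the maximum except with probability $e^{-2\epsilon^2t}\le\eta/4$. Hence
$$w(y)\ge\bar u-\eta/2\ge1/2+\eta/2 .$$
If $\operatorname{dist}(y,x_U)\ge3\epsilon d$, then $x_S$ takes part with probability at most $\eta/4$. When it does not, (5) gives $w_S(y)\le1-u_S^*$. Hence
$$w(y)\le1-\bar u+\eta/4\le1/2-\eta/2 .$$

*The computed scores are accurate.* By (6), $\mathbb E(w_S^{(l)}-w_S)^2\le4^{-l}$ for $l\ge0$. The mean of the score telescopes to $\mathbb E\,w_S^{(\Lambda)}(y)$, which is within $2^{-\Lambda}\le\eta/8$ of $w(y)$. Also $\mathbb E(w_S^{(l)}-w_S^{(l-1)})^2\le9\cdot4^{-l}$, so the variance of the score is at most
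$$\sum_{l=0}^\Lambda\frac{9\cdot4^{-l}}{N_l}\le\frac{9\eta^2}\Gamma .$$
A score deviates from its mean by $3\eta/8$ or more with probability at most $64/\Gamma$. So, with probability at least $1-\epsilon$, all $2^\kappa$ scores differ from their exact values by less than $\eta/2$.

We have excluded three events, each of probability at most $\epsilon$. Outside them, the winning candidate is within $3\epsilon d$ of $x_U$. It does not depend on $v_0$, so the total error probability is at most $6\epsilon$. ∎

**Theorem 1.** There is an absolute constant $C$ with the following property. For every sufficiently large $K$, there are memories of fan-in $K$ that store arbitrarily many bits in a linear code, have redundancy bounded by a function of $K$ alone, and tolerate the fraction
$$\alpha=\tfrac14-C\,K^{-1/3}(\ln K)^{5/3}.$$

*Proof.* Let $\mathcal D_c$ be the ball of radius $(1/4-\eta)n$ about $c$. If a word lay in two such balls, Lemma 3 would show that the two outer codewords differ in at most $24\epsilon m<\delta m$ positions. So the classes are disjoint.

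Fix $c$ and $z\in\mathcal D_c$. We define bad groups, rows and registers in turn.

- A group is *bad* if the mean of $p_i$ over it exceeds $\delta/2$. By Lemma 3, at most a fraction $24\epsilon/\delta=\delta/2$ of the groups are bad.
- A row is *bad* if more than $\delta b$ of its entries lie in bad groups. By Lemma 1, fewer than $\phi N$ rows are bad.
- A register $(U,S,r)$ is *bad* if some vertex of $S$ has its label in a bad row. By (2), at most $\frac32t\phi n=\eta n/2$ registers are bad.

None of these notions depends on the random choices in Algorithm U.

A good group is decoded correctly unless more than $\delta a$ of its estimates are wrong. This has probability at most $e^{-\delta^2a/2}\le e^{-6t/\eta}$. A good register is updated correctly if all the good groups it uses are decoded correctly. For small $\eta$, its error probability is therefore at most
$$tb\,e^{-6t/\eta}\le e^{-6/\eta}.$$

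Different registers use independent choices. The probability that more than $\eta n/2$ good registers are wrong is thus at most $2^ne^{-3n}$. There are at most $4^n$ pairs $(c,z)$, and $8e^{-3}<1$. Hence one choice of the gates satisfies
$$\operatorname{dist}(z,c)\le(1/4-\eta)n\quad\Longrightarrow\quad\operatorname{dist}(F(z),c)\le\eta n\tag{7}$$
for all $c$ and $z$.

Now let $\alpha=1/4-2\eta$. If $\operatorname{dist}(y_l,c)\le\eta n$, then $z_l\in\mathcal D_c$, and (7) gives $\operatorname{dist}(y_{l+1},c)\le\eta n$. Since $y_0=c$, the memory never fails.

Finally, take $\eta=\frac C2K^{-1/3}(\ln K)^{5/3}$ with $C$ large. By (3) the fan-in is at most $K$, and (4) bounds the redundancy. ∎

## IV. An Upper Bound on the Tolerable Fraction

We now show that the exponent $1/3$ cannot be improved. The adversary moves the stored word almost halfway toward another codeword. It places the errors so that a small random set of gates sees what it would have seen had the other codeword been stored. Coordinating these sets over many codewords produces outputs that violate the Plotkin bound.

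**Theorem 2.** For every sufficiently large $K$, no memory of fan-in $K$ with $n\ge K^3$ registers and at least $K$ codewords tolerates the fraction
$$\alpha=\tfrac14-\tfrac1{40}K^{-1/3}.$$

*Proof.* Suppose that some memory does, and put $\theta=K^{-1/3}$. Asymptotic notation refers to $K\to\infty$ and is uniform over memories.

Call $y$ a *state of $c$* if $y=c$, or if $y=F(z)$ for some $z$ with $\operatorname{dist}(z,c)\le\alpha n$. The ball of radius $\lfloor\alpha n\rfloor$ about a state of $c$ lies in $\mathcal D_c$. The classes are disjoint, so states $y,y'$ of different codewords are more than $2\lfloor\alpha n\rfloor$ apart. Therefore
$$\langle y,y'\rangle\le\theta/10+2/n.\tag{8}$$
Since $\mathcal D_c$ lies within distance $n/2$ of $c$, a state $y$ of $c$ has $\operatorname{dist}(y,c)+\lfloor\alpha n\rfloor\le n/2$. Therefore
$$\langle y,c\rangle\ge1/2-o(1).\tag{9}$$

Let $M=\lfloor K/3\rfloor$. Among any $M$ codewords, two have inner product at least $-1/(M-1)$, because their total sum has nonnegative squared norm. Removing such pairs one at a time gives $M$ disjoint pairs $(c_j,c_j')$. Let $E_j$ be the set of positions where $c_j$ and $c_j'$ differ. By this choice and (8),
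$$n/3\le|E_j|\le(1/2+o(\theta))n .$$

*The error patterns.* Attach to each gate $g$ an independent variable $\xi_g$, equal to $1$ and to $-1$ with probability $\theta$ each, and to $0$ otherwise. For each register $i$, let $Z_i$ be the sum of $\xi_g$ over the gates that read $i$. Define words $z_j^\pm(\xi)$ by
$$z_j^+(\xi)_i=\begin{cases}c_{j,i},&Z_i\ge0,\\ c'_{j,i},&Z_i\le-1,\end{cases}\qquad z_j^-(\xi)_i=\begin{cases}c_{j,i},&Z_i\ge1,\\ c'_{j,i},&Z_i\le0.\end{cases}$$

If register $i$ is read by $h_i$ gates, then $\Pr(Z_i=0)=\zeta(h_i)$, where
$$\zeta(h)=\frac1{2\pi}\int_{-\pi}^{\pi}\big(1-2\theta(1-\cos\omega)\big)^h\,d\omega .$$
For $\theta<1/4$, this function is convex and decreasing in the real variable $h\ge0$. Since $\sum_ih_i\le Kn$, the mean of $h_i$ over $E_j$ is at most $3K$. By Jensen's and Bernoulli's inequalities, the mean of $\zeta(h_i)$ over $E_j$ is at least
$$\zeta(3K)\ge\frac1{2\pi}\int_{|\omega|\le\theta/\sqrt3}\Big(1-\frac{3\omega^2}{\theta^2}\Big)d\omega=\frac{2\theta}{3\sqrt3\,\pi}>\frac\theta9 .$$

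Each $Z_i$ is symmetric. So both $\operatorname{dist}(z_j^+,c_j)$ and $\operatorname{dist}(z_j^-,c_j')$ have expectation at most
$$\tfrac12|E_j|(1-\theta/9)\le\big(1/4-\theta/36+o(\theta)\big)n\le\alpha n-\theta n/400 .$$
Changing one $\xi_g$ changes either distance by at most $K$. By McDiarmid's inequality [23] and $n\ge K^3$, each distance exceeds $\alpha n$ with probability at most $\exp(-K^{1/3}/80000)=o(\theta)$. Thus, for each $j$, with probability $1-o(\theta)$,
$$F(z_j^+)\text{ is a state of }c_j\quad\text{and}\quad F(z_j^-)\text{ is a state of }c_j'.\tag{10}$$

*What one gate sees.* Define vectors $\mu_j^\pm$ by
$$\mu_j^\pm(g)=\mathbb E\big[F_g(z_j^\pm)\mid\xi_g=0\big].$$
Fix all variables other than $\xi_g$. On the registers read by $g$, the word $z_j^+$ with $\xi_g=-1$ is identical to the word $z_j^-$ with $\xi_g=0$. Whatever function the gate computes, it follows that
$$\mathbb E\big[F_g(z_j^+)\mid\xi_g=-1\big]=\mu_j^-(g).\tag{11}$$

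Each $\mu_j^\pm(g)$ is within $4\theta$ of the corresponding unconditional mean. By (9) and (10), $\langle\mu_j^+,c_j\rangle\ge1/2-o(1)$. By (8) and (10), $\langle\mu_j^-,c_j\rangle\le o(1)$. Hence
$$\frac1n\sum_g|\mu_j^+(g)-\mu_j^-(g)|\ge\frac12-o(1).\tag{12}$$

*Coordinating the pairs.* Let $I_g=\{j:\mu_j^-(g)>\mu_j^+(g)\}$. Independently for each gate $g$, choose $(\xi_g^1,\dots,\xi_g^M)$ as follows.

- With probability $\theta$, it is $-1$ on $I_g$ and $0$ elsewhere.
- With probability $\theta$, it is $0$ on $I_g$ and $-1$ elsewhere.
- With probability $\theta$, it is identically $1$.
- Otherwise, it is identically $0$.

Each $\xi^j$ has the distribution of $\xi$. Put $Y_j=F(z_j^+(\xi^j))$ and $\bar Y=\frac1M\sum_jY_j$. Applying (8) and (10) to each pair of distinct indices gives
$$\mathbb E\langle\bar Y,\bar Y\rangle\le\frac1M+\frac\theta{10}+o(\theta)=\Big(\frac1{10}+o(1)\Big)\theta.\tag{13}$$

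On the other hand, by (11), the conditional means of $\bar Y_g$ in the first two cases are
$$\frac1M\sum_j\max\{\mu_j^+(g),\mu_j^-(g)\}\quad\text{and}\quad\frac1M\sum_j\min\{\mu_j^+(g),\mu_j^-(g)\}.$$
Let $\nu_g$ be their difference. The squares of the two means sum to at least $\nu_g^2/2$, so $\mathbb E\,\bar Y_g^2\ge\theta\nu_g^2/2$. By (12), the average of $\nu_g$ over the gates is at least $1/2-o(1)$. By convexity,
$$\mathbb E\langle\bar Y,\bar Y\rangle\ge\Big(\frac18-o(1)\Big)\theta .$$
This contradicts (13) for large $K$. ∎

Theorems 1 and 2 together give (1). The proof of Theorem 2 uses only register failures, in two consecutive cycles, and places no limit on the redundancy. It therefore applies even when the correcting circuit is perfectly reliable. In particular, it covers every correcting circuit of two-input gates with depth at most $\log_2K$.

## V. Majority Logic Memories and the Independent Failure Model

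### A. Majority Logic Memories

When the redundancy may grow with $k$, Theorem 2 is tight up to its constant. It suffices to take a majority of parity estimates, as in [5], using the standard two-query self-correction of the Hadamard code.

**Theorem 3.** For every $K>512$, every $k\ge1$ and every multiple $n$ of $2^k$, there is a memory of fan-in $K$ with $n$ registers that stores $k$ bits and tolerates the fraction $1/4-2K^{-1/3}$.

*Proof.* Store $n/2^k$ copies of the Hadamard encoding of the message, whose positions are indexed by $\mathbb F_2^k$. Distinct codewords are at distance $n/2$. Put $\eta=K^{-1/3}$, and take balls of radius $(1/4-\eta)n$ as the decoding classes.

Choose an odd $\gamma$ between $K/3$ and $K/2$. For a register with index $r$, draw $\gamma$ independent uniform ordered pairs of registers whose indices sum to $r$. Update the register to the majority of the $\gamma$ products.

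Fix $c$ and $z\in\mathcal D_c$. Each member of a pair is a uniform register, so each product is wrong with probability at most $1/2-2\eta$. The majority is then wrong with probability at most $e^{-8\eta^2\gamma}$. More than $\eta n$ registers are wrong with probability at most
$$2^ne^{-8\eta^3\gamma n}\le2^ne^{-8n/3}<4^{-n}.$$
So some wiring satisfies (7), and the induction in Theorem 1 applies. ∎

### B. The Independent Failure Model

As in [5], an adversarial guarantee yields a probabilistic one. Suppose that registers and $K$-input gates fail independently, with probabilities $p_m$ and $p_K$ per cycle. Suppose also that $p=p_m+p_K$ is below the fraction $\alpha$ of Theorem 1. By Hoeffding's inequality, that memory fails within $L$ cycles with probability at most $Le^{-2(\alpha-p)^2n}$. Theorem 2 makes no claim about this model, since its error patterns depend on the wiring.

## VI. Discussion

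The tolerable fraction of adversarial failures approaches the Plotkin limit with exponent $1/3$ in the fan-in, whether or not the redundancy is bounded. For bounded redundancy, the two sides of (1) differ by a factor of order $(\ln K)^{5/3}$. We do not know whether this factor can be removed.

The results are asymptotic. The constants are very large, the wiring is obtained by a probabilistic argument, and the redundancy bound (4) grows rapidly with $K$. Explicit wirings with moderate redundancy would be of interest.

The requirement that at most half of the registers be wrong enters Theorem 2 only through (9). It excludes memories whose contents drift far from the written codeword while remaining decodable. Whether such memories can beat the exponent $1/3$ is open.
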